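# The complexity of continuous-discrete bilevel network problems with a forbidden induced subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a continuous-discrete bilevel network problem, a leader pays for changing edge weights. A follower then selects a lightest edge set with a prescribed graph property π. We ask for which π the leader's problem is tractable. Graphs are undirected, both decision makers have sum objectives, ties are broken optimistically, and modifications are measured in a weighted $L_1$- or $L_\infty$-norm.

For hereditary π we give a complete answer. The problem is polynomial if π bounds the number of edges or holds for all graphs. Otherwise it is NP-hard, even with unit cost coefficients.

Our second theorem needs no closure assumption. Suppose that the feasible subgraphs of $K_n$ omit one fixed induced subgraph, and that for all large $n$ there are at least $2^{n^\varepsilon}$ of them. Then there is no polynomial algorithm unless NP ⊆ P/poly. This theorem uses general cost coefficients. It also uses leader's weights of both signs, unless all feasible solutions have the same size.

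## 1 Introduction

A bilevel optimization problem has two decision makers who move one after the other. The leader fixes some data of an optimization problem, and the follower solves that problem. The leader's outcome depends on both moves. We use the optimistic rule, under which the leader may choose among the follower's optimal solutions.

Gassner [5] studied the following model. The follower looks for a minimum weight edge set with a graph property π. The leader may change the follower's weights at a price, and he evaluates the resulting edge set with weights of his own. Her aim was to separate the easy cases from the hard ones. She gave sufficient conditions in terms of partial inverse and blocking problems, and applied them to spanning trees, paths, cuts and assignments. All four problems are NP-hard if both decision makers have sum objectives. She left the case of unit cost coefficients open.

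These conditions require a new hardness proof for every new property. Related work on polynomially solvable follower's problems has also proceeded one problem at a time. See Lai and Orlin [11], Gassner [6] and Bérczi, Mendoza-Cadena and Soto [1] for partial inverse problems, and [3, 7] for models in which the two decision makers own different edges.

General theorems are known when the follower's problem is already hard. Grüne and Wulf [10] proved $\Sigma_2^p$-completeness for bilevel versions of many NP-complete problems, and Grüne et al. [9] did so for partial inverse problems. These results lift a given reduction from satisfiability to the follower's problem. They do not apply to trees, matchings or other polynomially solvable problems.

A model for the statement we want is the theorem of Lewis and Yannakakis [12]: vertex deletion is NP-hard for every nontrivial hereditary property. For edge sets the analogous statement fails, as forests and matchings show, and the classification is a long-standing problem [8, 17]. We show that the second level removes these exceptions. Both of our results concern undirected graphs, sum objectives, follower's weights of arbitrary sign, and modification cost of sum- or bottleneck-type.

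* **Hereditary properties (Theorem 3.5).** The bilevel problem is polynomial if π bounds the number of edges or holds for all graphs. In every other case it is NP-hard, even with unit cost coefficients and nonnegative leader's weights.
* **Properties that omit an induced subgraph (Theorem 3.10).** Here π need not be closed under any operation. If $K_n$ has at least $2^{n^\varepsilon}$ feasible solutions for all large $n$, then there is no polynomial algorithm unless NP ⊆ P/poly. The instances have general cost coefficients and signed leader's weights. The leader's weights can be made nonnegative if all feasible solutions have the same size.

Both proofs show that one of a few hard set systems is unavoidable. The main tool for the second is Lemma 3.6. It says that if a certain knapsack-like system is absent, then fixing a few edges cannot greatly change the number of optimal solutions.

Three ideas come from earlier work. Repeating a piece of a graph until the property fails is in the spirit of [12]. Our forest systems abstract the Steiner tree reduction of [5]. The Sauer–Shelah lemma was used for nonuniform reductions by Papadimitriou, Schapira and Singer [13].

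Section 2 defines the problem and the operations that preserve hardness. Section 3 contains the general theorems, and Section 4 applies them to specific network problems.

## 2 Problem Formulation

All graphs are finite, simple and undirected, and logarithms are to base 2. A graph property π assigns to each graph $G=(V,E)$ a family $\mathcal F^\pi(G)\subseteq 2^E$ of feasible solutions, in a way that respects isomorphisms.

It is convenient to define the bilevel problem for any *set system*, that is, a nonempty family $\mathcal F\subseteq 2^E$. We put $m=|E|$ and $x(F)=\sum_{e\in F}x_e$. An instance consists of cost coefficients $c\ge0$, leader's weights $\ell$ and follower's profits $p$. In the notation of [5], $\ell=w^\ell$ and $p=-w^f$. For $\oplus\in\{\sum,\max\}$ the task is

$$\min_{\delta,F}\ \bigoplus_{e\in E}c_e|\delta_e|+\ell(F)\qquad\text{s.t. } F \text{ maximizes } p+\delta \text{ over } \mathcal F .$$

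For $\mathcal F=\mathcal F^\pi(G)$ this is CDBP $(\pi,\oplus,\sum,\sum)$. We speak of *unit costs* if $c\equiv1$. For fixed $F$, the best δ is found by a linear program. Hence, given a list of $\mathcal F$, the problem can be solved in time polynomial in $|\mathcal F|$ and the input length.

We use three operations on set systems.

* A *face* of $\mathcal F$ is the set of maximizers of a linear function. For example, the members that contain some given elements and avoid some others form a face, if there are any.
* The *projection* to $W\subseteq E$ is $\mathcal F|W=\{F\cap W: F\in\mathcal F\}$.
* *Switching* $D\subseteq E$ replaces every member $F$ by $F\triangle D$.

A system is *derived* from $\mathcal F$ if it arises by a sequence of these operations. A face of a face is a face, and a face of a projection is a projection of a face. So every derived system is a switching of a projection of a single face. To *delete* elements means to keep only the members that avoid them.

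Let $\mathcal H$ be a class of graphs, and let $(V,K\cup W)$ be a graph with $K\cap W=\emptyset$. If the system $\{Y\subseteq W:(V,K\cup Y)\in\mathcal H\}$ is nonempty, we call it a *restriction* of $\mathcal H$. The edges in $K$ are called *forced*.

A *gap instance* has unit costs, $\ell\ge0$ and a threshold θ such that the optimum is either at most θ or at least $\theta+1$. Scaling $p$ and $\ell$ by a common factor scales the optimum, so any explicit positive gap suffices. We *forbid* an element by giving it leader's weight $\theta+1$.

**Lemma 2.1.** *Let $\mathcal G$ be derived from $\mathcal F$.*

*(a) There is an advice string of length $m^{O(1)}$, depending only on $\mathcal F$ and $\mathcal G$, with which every gap instance on $\mathcal G$ can be turned in polynomial time into an equivalent decision instance on $\mathcal F$. If all members of $\mathcal F$ have the same size, the new leader's weights can be chosen nonnegative.*

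*(b) If $E$ is the disjoint union of $K$ and $W$, and $\mathcal G=\{Y\subseteq W:K\cup Y\in\mathcal F\}$, then it suffices to know $K$. Unit costs, nonnegative leader's weights and polynomial bounds on the numbers are then preserved.*

*Proof.* (a) Switching $D$ amounts to changing the signs of $p_e,\ell_e,\delta_e$ for $e\in D$, and shifts the objective by a constant. So we may assume $\mathcal G=\Phi|W$ for a face Φ. This face is the set of maximizers of an integer vector $a$ of polynomial encoding length: add up the facet inequalities that are tight on Φ [15, Theorem 10.2].

Put $B=|\theta|+1+\|\ell\|_1$ and choose $\mu>\|p\|_1+mB$. Extend $p$ and $\ell$ by zero outside $W$, and use the profits $p+\mu a$. Set $c_e=1$ on $W$ and $c_e=2m^2B$ elsewhere. In either instance, a solution of value at most θ has modification cost below $B$. Hence $\|\delta\|_1<mB$, and the follower on $\mathcal F$ then simply maximizes $p+\delta$ over Φ. So solutions of value at most θ lift from $\mathcal G$ to $\mathcal F$.

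Conversely, let $(\delta,F)$ have value at most θ on $\mathcal F$. Then $\eta=\sum_{e\notin W}|\delta_e|\le 1/(2m)$, and $F\cap W$ is within η of being optimal in $\mathcal G$. Raise δ by η on $F\cap W$ and lower it by η on $W\setminus F$. This makes $F\cap W$ optimal at an extra cost of at most $1/2$. The optimum on $\mathcal G$ is therefore below $\theta+1$, and hence at most θ.

If all members have the same size, adding a constant to every $\ell_e$ only shifts the objective.

(b) Let $a$ be the indicator vector of $K$. All members of Φ contain $K$, so modifications on $K$ do not affect comparisons within Φ. We may therefore keep $c\equiv1$. □

## 3 The computational complexity for general graph properties

### 3.1 Three sufficient conditions for NP-hardness

We introduce three kinds of set systems, each with a size parameter $t$ called its *order*. A kind is *hard* if the following holds for both choices of ⊕. From a Boolean formula one can compute, in polynomial time, a polynomially bounded $t$, a set of elements to delete, and data $p,\ell,\theta$. On every system of this kind and of order $t$, these form a gap instance whose optimum is at most θ exactly if the formula is satisfiable.

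A **fan** has a set $A$ of $t$ *items* and a disjoint nonempty set $Z$, the *switch*. Its members are $Z$ and all subsets of $A$.

**Lemma 3.1.** *Fans with a switch of any fixed size are hard.*

*Proof.* We reduce from Subset Sum [4], with positive integers $b_i$ and target $B$. Item $a_i$ represents $b_i$. The elements of $Z$ are forbidden, so only sets $X\subseteq A$ matter.

For $\oplus=\sum$, let $p(a_i)=2b_i$, $\ell(a_i)=3b_i$ and $p(Z)=2B$. Suppose that $X$ is optimal for $p+\delta$. Comparison with $X+a_i$ gives $\delta(a_i)\le-2b_i$ for each $a_i\notin X$. Comparison with $Z$ gives $\delta(X)-\delta(Z)\ge2(B-b(X))$. These conditions involve disjoint sets of elements, so the modification costs at least
$$2b(A\setminus X)+2\max\{0,B-b(X)\}.$$
This amount also suffices: lower the missing items to zero, and lower $Z$ as needed. Adding $\ell(X)$ gives the value $2b(A)+B+|b(X)-B|$. Take $\theta=2b(A)+B$.

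For $\oplus=\max$, use one further item $a_0$, which is forbidden. Put $L=\max_i b_i$ and $\varepsilon=1/(2t+2|Z|)$, and let
$$p(a_0)=L,\qquad p(a_i)=b_i-L,\qquad p(Z)=B+|Z|L,\qquad \ell(a_i)=\varepsilon b_i .$$
Suppose that a modification of cost $L+\eta$ makes $X$ optimal. Comparison with $X+a_0$ gives $\eta\ge0$. Comparison with $Z$ gives $b(X)+\eta(|X|+|Z|)\ge B$. So the value is at least $L+\varepsilon B+\varepsilon|b(X)-B|$. If $b(X)=B$, then $\delta=L$ on $X$ and $\delta=-L$ elsewhere attains $\theta=L+\varepsilon B$. □

The **matching system** of order $t$ consists of all matchings of $K_{t,t}$.

**Lemma 3.2.** *Matching systems are hard.*

*Proof.* We reduce from Monotone 3SAT [4], where every clause has only positive or only negative literals. Let there be $k$ clauses, and make $\rho=2k+1$ copies of each.

For a copy with $j\le 3$ literals, create $j$ *literal vertices* and join all of them to $j-1$ new vertices. These edges have profit 0. Join every two complementary literal vertices by a forbidden edge of profit 1. All other leader's weights are zero. The graph is bipartite, because the formula is monotone.

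Suppose that the formula is satisfiable. In each copy, match all literal vertices except one true literal. This matching $X$ covers an end of every forbidden edge. For $\oplus=\sum$, raise the edges of $X$ by 1, at cost at most $2k\rho<\rho^2$. For $\oplus=\max$, raise them by $1/2$ and lower the forbidden edges by $1/2$. In both cases all edges of positive profit have the same profit, and each meets one of the $|X|$ matched literal vertices. So $X$ is optimal.

Suppose that the formula is unsatisfiable, and let $X$ be a matching without forbidden edges. Select an unmatched literal vertex in every copy. If one copy of each clause is drawn uniformly and independently, the selected literals always include a complementary pair. A given pair is drawn with probability $\rho^{-2}$. Hence at least $\rho^2$ forbidden edges have both ends unmatched, and each of them must be lowered by at least 1. The cost is at least $\rho^2$ for $\oplus=\sum$ and at least 1 for $\oplus=\max$. □

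For the third kind we use a theorem of Berman and Karpinski [2]. There is a constant $\varepsilon_0>0$ for which the following is NP-hard: given a graph of maximum degree 3 and an integer $k\ge1$, distinguish vertex cover number at most $k$ from vertex cover number at least $(1+\varepsilon_0)k$. We fix the absolute constants $\gamma=\lceil7/\varepsilon_0\rceil$ and $R=3\gamma$.

Take vertex sets $S$ and $U$ of size $t$, and roots $r_0,\dots,r_R$. For $s\in S$, $u\in U$ and $1\le i\le R$, consider the edges $g_s=r_0s$, the *links* $su$, and the edges $f_{u,i}=ur_i$. A **forest system** is any set system on these edges with the following properties.

* **(F1)** The empty set is a member. If one takes a member and a vertex $v\in S\cup U$, removes all edges at $v$, and then adds at most one edge at $v$, the result is a member.
* **(F2)** No member contains two edges $f_{u,i},f_{u,j}$ at the same $u$. No member contains a path $g_s,\ su,\ f_{u,i}$.

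**Lemma 3.3.** *Forest systems are hard.*

*Proof.* Take a graph of maximum degree 3 with vertex cover number vc. After deleting elements, we may assume that $S$ is its vertex set, $U$ is its edge set, and each $u$ has links to its two ends only. All edges $f_{u,i}$ are forbidden.

Let $X$ be a member without forbidden edges, and let α be the number of edges $g_s$ in $X$. Let $\kappa(X)$ be α plus twice the number of links in $X$. Call $u$ *open* if $X+f_{u,i}$ is a member for every $i$, and let $o$ be the number of open vertices. We claim that
$$\kappa(X)+3o\ \ge\ \mathrm{vc}+2|U|. \tag{1}$$

Let $n_j$ count the vertices of $U$ with $j$ links in $X$. By (F1), $n_0\le o$. Let $C$ consist of all $s$ with $g_s\in X$, together with both ends of every $u$ that has two links. Suppose that $u$ has exactly one link $su$ and that $s\notin C$. Remove all edges at $s$. Then add $f_{u,i}$ at $u$, add $su$ at $s$, and restore each other link of $s$ at its end in $U$. Each step is allowed by (F1), so $u$ is open. Hence $C$ covers every $u$ that is not open, and $\mathrm{vc}\le\alpha+2n_2+o$. Since $\kappa(X)=\alpha+2(|U|-n_0+n_2)$, inequality (1) follows.

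Now take a minimum vertex cover. Let $X^*$ consist of its edges $g_s$ and one link from each $u$ into the cover. By (F1), $X^*$ is a member. We claim that $X^*$ is optimal whenever the modified profits are

* at least 3 on its edges $g_s$, and at least 1 on its links,
* at most 1 on the edges $f_{u,i}$, and at most 0 on all other edges.

Indeed, by (F2), a member has at most one edge $f_{u,i}$ at each $u$. If it has one, it misses the link $su$ of $X^*$ or the edge $g_s$, and we charge $f_{u,i}$ to a missing one. A link is charged at most once, and an edge $g_s$ at most three times.

For $\oplus=\sum$, let the profit be $-\gamma$ on the $g_s$, $-2\gamma$ on the links and 1 on the $f_{u,i}$. Edges that are not forbidden have leader's weight 0. If $X$ is optimal, comparison with ∅ gives $\delta(X)\ge\gamma\kappa(X)$. Each open vertex costs a further $R=3\gamma$. By (1), the value is at least $\gamma(\mathrm{vc}+2|U|)$. Making $X^*$ optimal costs at most this amount plus $3\,\mathrm{vc}+|U|\le6\,\mathrm{vc}$. Since $\gamma\varepsilon_0\ge7$, the threshold $\theta=\gamma(k+2|U|)+6k$ separates the two cases.

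For $\oplus=\max$, add to $S$ a vertex $s_0$ without links, and forbid $g_{s_0}$. Let the profit be 3 on $g_{s_0}$, 4 on the $f_{u,i}$ and 0 elsewhere. Choose the remaining leader's weights so that $\ell(X)=\varepsilon\kappa(X)$, where $\varepsilon=1/(k+2|U|+1)$. The modification cost is at least 3 because of $g_{s_0}$, and at least 4 if some vertex is open. If $\mathrm{vc}>k$, then (1) shows that the value is at least 4. If $\mathrm{vc}\le k$, then $\delta=3$ on $X^*$ and $\delta=-3$ elsewhere gives value at most $4-\varepsilon$. □

The next lemma produces forest systems. Let $\Theta_{d,b}$ consist of $b$ disjoint edges $s_iu_i$ and $2d$ further vertices. Of these, $d$ are joined to all $s_i$ and the other $d$ to all $u_i$.

**Lemma 3.4.** *Let $\mathcal H$ be a nonempty class of graphs closed under isomorphism and vertex deletion, and let $d\ge1$. Suppose that $K_{d+1,b}\notin\mathcal H$ and $\Theta_{d,b}\notin\mathcal H$. Suppose also that $\mathcal H$ is closed under adding a vertex with at most $d$ neighbours, as long as the result has at most $2d+R+2^{R+1}b+2t$ vertices. Then some restriction of $\mathcal H$ is a forest system of order $t$.*

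*Proof.* Start with an edgeless *core* on $Q\cup Q'\cup\{r_0,\dots,r_R\}$, where $|Q|=|Q'|=d-1$. An *obstruction* is one of the following:

* an edge $su$, where $s$ is joined to $Q+r_0$ and $u$ is joined to $Q'+r_i$ for one $i\ge1$;
* a single vertex joined to $Q'$ and to at least two of $r_1,\dots,r_R$.

There are fewer than $2^R$ kinds of obstruction. Any $b$ disjoint, mutually nonadjacent obstructions of one kind yield an induced $\Theta_{d,b}$ or $K_{d+1,b}$. So we can choose $X_0\in\mathcal H$ consisting of the core and a maximum number of disjoint, mutually nonadjacent obstructions. It has at most $2d+R+2^{R+1}b$ vertices.

Add $t$ vertices $S$ joined to $Q$ and $t$ vertices $U$ joined to $Q'$, and force all edges so far. Let $W$ consist of the edges $g_s$, $su$ and $f_{u,i}$. Each vertex of $S\cup U$ has $d-1$ forced edges, so (F1) follows by deleting and adding vertices. A violation of (F2) would give an induced copy of $X_0$ with one more obstruction. □

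### 3.2 Characterization if the property is hereditary

In this subsection, $F$ is feasible if the graph formed by the edges of $F$ belongs to a nonempty class π. Isolated vertices are therefore irrelevant for membership in π. The property is *hereditary* if π is closed under vertex deletion. We write + for disjoint union and $jT$ for $j$ disjoint copies of $T$.

**Theorem 3.5.** *Let π be hereditary and $\oplus\in\{\sum,\max\}$. If the graphs in π have a bounded number of edges, or if π contains all graphs, then CDBP $(\pi,\oplus,\sum,\sum)$ is solvable in polynomial time. Otherwise it is NP-hard, even with unit costs and nonnegative leader's weights.*

*Proof.* If the number of edges is bounded, we list all feasible solutions. If π contains all graphs and $\oplus=\sum$, the edges can be treated independently. For $\oplus=\max$ the same holds once the modification cost is fixed, and only the values 0 and $c_e|p_e|$ have to be tried.

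Now let π be any other hereditary property. Let $d\ge0$ be the largest integer such that π is closed under adding a vertex with at most $d$ neighbours. It exists because some graph violates π. In each case below we find hard restrictions of π and apply Lemma 2.1(b). They are assembled from finitely many graphs that depend only on π, so they can be built in polynomial time.

**Case 1: $K_{d+1,j}\in\pi$ for all $j$.** By the choice of $d$, there are a graph $X\in\pi$ and a set $T$ of $d+1$ of its vertices such that adding a vertex with neighbourhood $T$ destroys π. For $Z\subseteq E(X)$, let $Z[j]$ be the graph $(V(X),Z)$ with $j$ new vertices, each with neighbourhood $T$. Call $Z$ *bad* if $Z[0]\in\pi$ but $Z[j]\notin\pi$ for some $j$. Then $E(X)$ is bad and ∅ is not.

Choose an inclusion-minimal bad set $Z_1$, and let $k$ be maximal with $Z_1[k]\in\pi$. Choose $Z_0\subsetneq Z_1$ inclusion-maximal with $Z_0[0]\in\pi$. In $Z_1[k+t]$, select one edge at each of $t$ new vertices, and call these edges items. Force all edges other than the items and $Z_1\setminus Z_0$. Consider the edges that a solution uses inside $V(X)$.

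* If they form $Z_0$, then every set of items is feasible. Indeed, $Z_0$ is not bad, and a vertex without its item has only $d$ neighbours.
* If they form $Z_1$, then the empty set of items is feasible. No other set is, by the choice of $k$.
* No set strictly between $Z_0$ and $Z_1$ can occur, by the choice of $Z_0$.

So the restriction is a fan with switch $Z_1\setminus Z_0$, and Lemma 3.1 applies.

In the remaining cases, $K_{d+1,\beta}\notin\pi$ for some β.

**Case 2: $\Theta_{d,j}\in\pi$ for all $j$.** Let $X$ be a bipartite graph with a left and a right side. Obtain $X^*$ by adding $d$ vertices joined to the whole left side and $d$ vertices joined to the whole right side. If $X^*\in\pi$, then all degrees in $X$ are below β. Call a tree $T$ with specified sides *free* if $(jT)^*\in\pi$ for all $j$.

Let $T_A$ and $T_B$ be trees with a left and a right root, respectively. Let $T_{11}$ arise by joining the two roots. Let $T_{12}$ arise by joining the root of $T_A$ to the roots of two copies of $T_B$, and define $T_{21}$ symmetrically.

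Start with single vertices, so that $T_{11}$ is free. If $T_{12}$ is free, attach a copy of $T_B$ to the root of $T_A$. The new $T_{11}$ is the old $T_{12}$, so it is free. Proceed symmetrically if $T_{21}$ is free. Each step raises the degree of a root, so the process stops. At that point $T_{11}$ is free, while $T_{12}$ and $T_{21}$ are not.

Choose a disjoint union $P$ of as many copies of $T_{12}$ and $T_{21}$ as possible, subject to $(P+jT_{11})^*\in\pi$ for all $j$. By maximality there is a $k$ such that neither $(P+T_{12}+kT_{11})^*$ nor $(P+T_{21}+kT_{11})^*$ is in π. Force the graph
$$(P+kT_{11}+tT_A+tT_B)^*,$$
and let $W$ consist of the $t^2$ edges between the roots of the last $2t$ trees.

If $Y\subseteq W$ is a matching, the resulting graph is an induced subgraph of $(P+(k+2t)T_{11})^*$, so it is in π. If $Y$ has two adjacent edges, the three trees at their ends induce $T_{12}$ or $T_{21}$, so the graph is not in π. The restriction is the matching system, and Lemma 3.2 applies.

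**Case 3: $\Theta_{d,j}\notin\pi$ for some $j$, and $d\ge1$.** Lemmas 3.4 and 3.3 apply. The graph $X_0$ in Lemma 3.4 does not depend on $t$.

**Case 4: $\Theta_{d,j}\notin\pi$ for some $j$, and $d=0$.** Now π excludes $K_{1,\beta}$ and $jK_2$. A graph with many edges and bounded degree has a large induced matching. So the degrees in π are unbounded, and by Ramsey's theorem π contains all complete graphs. Let $k\ge0$ be maximal such that $kK_2+K_i\in\pi$ for all $i$. Then $(k+1)K_2\in\pi$, and $(k+1)K_2+K_a\notin\pi$ for some $a$.

Let Γ be a graph with ν vertices and clique number ω, and put $\varepsilon=1/(4\beta)$. By Zuckerman's theorem [18], it is NP-hard to distinguish $\omega\ge\nu^{1-\varepsilon}$ from $\omega\le\nu^\varepsilon$. Take the disjoint union of a forced $kK_2$, a forbidden edge $f$, and Γ with a new vertex $r$ joined to all its vertices. Give profit $\lceil\sqrt\nu\rceil$ to $f$ and profit 1 to the edges at $r$. All other profits and leader's weights are zero.

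In a feasible solution, the neighbourhood of $r$ has no independent set of size β. By the Erdős–Szekeres bound on Ramsey numbers, $r$ has degree below $(\omega+1)^\beta$, and below $a^\beta$ if $f$ is used. On the other hand, $\{f\}$ and all cliques through $r$ are feasible.

Let ν be large. If $\omega\ge\nu^{1-\varepsilon}$, the follower avoids $f$ for $\delta=0$, so the optimum is 0. If $\omega\le\nu^\varepsilon$, every solution without $f$ is worse than $\{f\}$ by at least 1, so the optimum is at least $1/m$. After scaling, this is a gap instance. □

### 3.3 Hardness if the property omits an induced subgraph

We now drop heredity. The feasible solutions for different $n$ may be unrelated, so the hard system has to be found inside one finite family, with only a polynomial loss in size.

Fix $t$, $n$ and an integer $\tau\ge\max\{5,\,3t\log n\}$. Call a set system *tame* if it has at most $\binom n2$ elements and no fan of order $t$ with a one-element switch can be derived from it. Every system derived from a tame system is tame.

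A *pattern* $P$ of size $k$ prescribes for $k$ elements whether they are present. Let $\mathcal G[P]$ be the set of members of $\mathcal G$ that agree with $P$. For a weight vector $w$ and a set $W$ of elements, put
$$\operatorname{ent}_W(w,P)=\log\big|\{F\cap W: F \text{ maximizes } w \text{ over }\mathcal G[P]\}\big| .$$

**Lemma 3.6.** *If $\mathcal G$ is tame, $P$ has size $k$ and $\mathcal G[P]\neq\emptyset$, then*
$$|\operatorname{ent}_W(w,P)-\operatorname{ent}_W(w,\emptyset)|\le k\tau .$$

*Proof.* By induction it suffices to treat one element $f$, which we may assume to lie in some but not all members. Split $\mathcal G$ into two parts according to $f$. Let $\mathcal A$ and $\mathcal B$ be the sets of maximizers of $w$ in the two parts, in either order. Changing $w_f$ so that the two maxima tie shows that $\mathcal A\cup\mathcal B$ is a face.

Suppose that $\mathcal A|W$ is more than $(m+1)^t$ times as large as $\mathcal B|W$. Partition the cube $2^W$ as follows. As long as a subcube contains two sets of $\mathcal B|W$, split it along an element on which they differ. In the end, every subcube contains exactly one set of $\mathcal B|W$. So one subcube contains more than $(m+1)^t$ sets of $\mathcal A|W$.

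The Sauer–Shelah lemma [14, 16] states that a family of more than $\sum_{i<t}\binom mi$ subsets of an $m$-set has all $2^t$ traces on some $t$-set. Let $A$ be such a $t$-set for the sets of $\mathcal A|W$ in our subcube. Then $f\notin A$. The members of $\mathcal A\cup\mathcal B$ whose trace on $W$ lies in the subcube form a face. Its projection to $A+f$ has all $2^t$ sets for one state of $f$, and a single set for the other. After switching, this is a fan, a contradiction.

Thus the sizes of $\mathcal A|W$ and $\mathcal B|W$ differ by a factor of at most $(m+1)^t$. The set of maximizers in $\mathcal G$ is $\mathcal A$, $\mathcal B$ or their union. Finally, $t\log(m+1)+1\le\tau$. □

From now on, the members of our systems are graphs on a common vertex set. We write $N(q)$ for the neighbourhood of $q$. A subset of a set $I$ is *balanced* if its size lies between $|I|/3$ and $2|I|/3$.

**Corollary 3.7.** *Let $\mathcal G$ be tame, let $k\ge1$, and let $I$ be a set of at least $20k\tau$ vertices with $q\notin I$. Suppose that every subset of $I$ occurs as $N(q)\cap I$ in some maximizer of $w$. If $P$ has size at most $k$ and $\mathcal G[P]\ne\emptyset$, then $N(q)\cap I$ is balanced in some maximizer of $w$ over $\mathcal G[P]$.*

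*Proof.* By Lemma 3.6, at least $2^{0.95|I|}$ subsets of $I$ occur. By the entropy bound for binomial coefficients, at most $2^{0.92|I|+1}$ subsets are unbalanced. This is fewer, since $|I|\ge100$. □

**Lemma 3.8.** *Let $\mathcal G$ be a tame system of bipartite graphs with sides $A$ and $B$, invariant under the permutations of $A$. If all members have maximum degree at most β, then all members have at most $3\beta^6\tau$ edges.*

*Proof.* Choose $Y\in\mathcal G$ maximizing $\sum_v\deg_Y(v)^2$. We may assume $Y\neq\emptyset$. Consider the linear function $X\mapsto\sum_v\deg_Y(v)\deg_X(v)$. By the Cauchy–Schwarz inequality, its maximizers are exactly the members with the same degree vector as $Y$. So these members form a face.

Suppose that $a_1,b_1,\dots,a_s,b_s\in A$, with $s\ge2$, have the same degree $k\ge1$ in $Y$. Suppose also that their neighbourhoods $C_i=N(a_i)$ and $D_i=N(b_i)$ are pairwise disjoint. Pass to the smaller face in which

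* all other vertices of $A$ have the same neighbours as in $Y$, and
* $N(a_i)\subseteq C_i\cup D_i$ and $N(b_i)\subseteq C_i\cup D_i\cup C_{i+1}$, with indices modulo $s$.

In this face, each of the $2s$ chosen vertices has degree $k$. Each vertex of a set $C_i$ or $D_i$ is adjacent to exactly one of them.

Exchanging $a_i$ and $b_i$ for any set of indices gives $2^s$ members of the face. Another permutation of $A$ gives the member with $N(a_i)=D_i$ and $N(b_i)=C_{i+1}$ for all $i$. This is the only member in which $b_s$ is joined to all of $C_1$. Indeed, $a_1$ must then take $D_1$, so $b_1$ must take $C_2$, and so on. A pattern of size $k$ thus leaves a single member. Lemma 3.6 with $w=0$ gives $s\le\beta\tau$.

There are at most β positive degrees, and each vertex shares a neighbour with fewer than $\beta^2$ others. By greedy selection, $A$ therefore has at most $\beta^3(2\beta\tau+1)\le3\beta^4\tau$ vertices that are not isolated in $Y$. Hence $|Y|\le3\beta^5\tau$. Every member $X$ satisfies
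$$2|X|\le\sum_v\deg_X(v)^2\le\sum_v\deg_Y(v)^2\le2\beta|Y| .\qquad\square$$

**Theorem 3.9.** *For every graph $H$ there is a constant $C$ with the following property. Let $\mathcal F$ be a family of graphs on a set of $n\ge2$ vertices that is invariant under all vertex permutations. Suppose that no member has an induced copy of $H$, and that $\log|\mathcal F|\ge(2t\log n)^C$. Then a fan of order $t$ with a one-element switch, or a forest system of order $t$, can be derived from $\mathcal F$.*

*Proof.* We may assume that $H$ has $h\ge2$ vertices. Let $\tau=\max\{\tau_0,\lceil3t\log n\rceil\}$, where $\tau_0$ is a sufficiently large constant depending on $h$. Define the scales
$$M_{h-1}=\tau,\qquad M_j=M_{j+1}^{50}\quad(0\le j\le h-2).$$
Choose $C$ so that $\log|\mathcal F|>M_0^{10}$. In particular, $n>M_0^5$. We assume that $\mathcal F$ is tame and derive a forest system.

A vertex has *type* $(T^+,T^-)$ if it is adjacent to all of $T^+$ and to none of $T^-$. Let $j=a+b\le h-2$. We say that $(a,b)$ *splits* if some member has disjoint vertex sets $T^+,T^-,\{q\},I$ of sizes $a,b,1,2M_j$ such that all of $I$ has type $(T^+,T^-)$ and $q$ is adjacent to exactly half of $I$. We will use the following consequence.

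> (∗) Let $(a,b)$ split, and let $T^+,T^-,\{q\},I$ be disjoint sets of sizes $a,b,1,M_j$. Let $X$ be a member in which all of $I$ has type $(T^+,T^-)$. Then some member with the same property agrees with $X$ on any prescribed set of at most $h^2$ pairs and has $N(q)\cap I$ balanced.

Indeed, consider the face in which all of $I$ has this type. By symmetry, every subset of $I$ occurs as $N(q)\cap I$ in this face. Now apply Corollary 3.7 with $w=0$.

**Step 1: $(0,0)$ splits.** Suppose not, and put $\beta=M_0$. In every member, each vertex is either *low*, with fewer than β neighbours, or *high*, with fewer than β non-neighbours. There cannot be $2\beta$ vertices of each kind, as one sees by counting the pairs between them. By complementation, it suffices to count the members $X$ with fewer than $2\beta$ high vertices.

Choose a set $L$ of β low vertices of $X$. Let $V'$ consist of the low vertices that are neither in $L$ nor adjacent to $L$. In the face with no edges between $L$ and $V'$, every vertex of $V'$ is low. Partition $V'=A\cup B$ so that at least half of the edges of $X[V']$ cross, and project the face to the pairs between $A$ and $B$. Lemma 3.8 shows that $X[V']$ has at most $6\beta^6\tau$ edges.

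Hence $X$ differs in at most $\beta^8$ pairs from the graph formed by all pairs at its high vertices. This gives
$$|\mathcal F|\le2(n+1)^{2\beta}n^{2\beta^8}\le2^{\beta^{10}},$$
a contradiction.

**Step 2: some $(a,b)$ does not split.** Suppose that all pairs split. Consider a member and a set $Q=\{q_1,\dots,q_i\}$ with $i<h$. We show that the graph induced on $Q$ extends, in some member, by a vertex with any desired neighbourhood in $Q$.

Start with any $M_0$ vertices outside $Q$. Suppose that $M_j$ vertices have the desired adjacency to $q_1,\dots,q_j$. Apply (∗) with $q=q_{j+1}$, preserving the pairs inside $Q$. At least $M_j/3\ge M_{j+1}$ of these vertices then also have the desired adjacency to $q_{j+1}$. After $i$ rounds we have the extension. Repeating this builds an induced copy of $H$, a contradiction.

**Step 3: a system with few common neighbours.** Take a pair $(a,b)$ that does not split, with $j=a+b\ge1$ minimal. Complementing all members is a switching that exchanges $a$ and $b$, and $H$ is no longer needed. So we may assume $a\ge1$. Then $(a-1,b)$ splits. Put $\beta=M_j$ and $M=M_{j-1}=\beta^{50}$.

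Fix disjoint sets $T^+,T^-,V_0$ of sizes $a-1$, $b$ and $M+1$. Let $\mathcal G$ consist of the graphs induced on $V_0$ by the members in which all of $V_0$ has type $(T^+,T^-)$. This system is nonempty, derived from $\mathcal F$, and invariant under the permutations of $V_0$. Two vertices *disagree* on a third if exactly one of them is adjacent to it. We have two facts.

1. By (∗), some $X_1\in\mathcal G$ has a vertex $q$ whose neighbourhood is balanced in $V_0-q$.
2. Since $(a,b)$ does not split, two vertices with β common neighbours in a member of $\mathcal G$ disagree on fewer than $2\beta$ vertices.

We claim that *no two vertices have β common neighbours in any member of $\mathcal G$.*

First, some vertex has fewer than β common neighbours with $q$ in $X_1$. Otherwise, by fact 2, each neighbour of $q$ is adjacent to fewer than $2\beta$ non-neighbours of $q$. Likewise, each non-neighbour misses fewer than $2\beta$ neighbours. This accounts for fewer than $2\beta M$ pairs between the two sets, but there are at least $2M^2/9$. So for some vertex $y$, at least $M/4$ other vertices are adjacent to $q$ and not to $y$.

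Now suppose that $x$ and $y$ have β common neighbours in some member. Among such members, choose one in which they disagree on as many vertices as possible. Let $P$ record the adjacencies of $x$ and $y$ to these vertices and to β common neighbours. Its size is below $6\beta$. Let $I$ be a set of $\lfloor M/4\rfloor$ further vertices. By maximality, $x$ and $y$ agree on $I$ in every member of $\mathcal G[P]$.

Let $W$ be the set of pairs between $x$ and $I$. Let $w$ be $+1$ on $W$, $-1$ on the pairs between $y$ and $I$, and 0 elsewhere. Permuted copies of $X_1$ show that $\operatorname{ent}_W(0,\emptyset)=|I|$ and $\operatorname{ent}_W(w,\emptyset)=0$. Since $w$ vanishes on every member of $\mathcal G[P]$, two applications of Lemma 3.6 give
$$|I|-6\beta\tau\le\operatorname{ent}_W(0,P)=\operatorname{ent}_W(w,P)\le6\beta\tau .$$
This is false, and the claim follows.

**Step 4: adding vertices of degree at most one.** Let $\mathcal H$ be the class of graphs isomorphic to an induced subgraph of a member of $\mathcal G$, and put $k=\beta^{10}$. We show that a graph in $\mathcal H$ with at most $k$ vertices stays in $\mathcal H$ when a vertex with at most one neighbour is added.

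In $X_1$, every vertex other than $q$ has fewer than β neighbours in $N(q)$. So the vertices of $N(q)$ have on average at most $3\beta$ neighbours besides $q$. Discard the $k$ of smallest degree, together with their neighbours other than $q$. At least $M/4$ neighbours and $M/4$ non-neighbours of $q$ remain.

Let $Q,I\subseteq V_0$ be disjoint, with $1\le|Q|\le k$ and $|I|=\lfloor M/4\rfloor$. By symmetry we obtain:

> (∗∗) For each $y\in Q$, every subset of $I$ occurs as $N(y)\cap I$ in a member of $\mathcal G$ with no edges between $Q-y$ and $I$.

Let $P$ be the pattern of a graph of $\mathcal H$ placed on $Q$, and put $z=k^2\tau$. Let $W$ be the set of pairs between $Q$ and $I$. Let $w$ be $-1$ on $W$ and 0 elsewhere. By (∗∗), $\operatorname{ent}_W(w,\emptyset)=0$, and so $\operatorname{ent}_W(w,P)\le z$.

Take a maximizer $Y$ of $w$ over $\mathcal G[P]$. Suppose that $I$ contained $z+1$ disjoint pairs of vertices with different neighbourhoods in $Q$. Exchanges within these pairs would give $2^{z+1}$ maximizers that differ on $W$, which is impossible. Hence all but at most $2z$ vertices of $I$ have the same neighbourhood $D$ in $Q$. By Step 3, $|D|\le1$.

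Choose any $y\in Q$ with $D\subseteq\{y\}$. Then $Y$ has at most $2zk$ edges between $Q-y$ and $I$. By (∗∗), Corollary 3.7 applies to the weights that are $-1$ between $Q-y$ and $I$ and 0 elsewhere. It gives $Y'\in\mathcal G[P]$ with at most $2zk$ such edges and with $N(y)\cap I$ balanced.

Since $zk\le\beta^{31}$, the graph $Y'$ has at most $\tfrac23|I|+2zk<|I|-2z$ edges in $W$. The optimality of $Y$ now forces $D=\emptyset$. So $y$ can be any vertex of $Q$. Since $|I|/3>2zk$, the graph $Y'$ has a vertex in $I$ whose only neighbour in $Q$ is $y$, and a vertex in $I$ with no neighbour in $Q$. These are the required extensions.

**Step 5: the forest system.** By Step 3, $K_{2,\beta}\notin\mathcal H$. Suppose that a member of $\mathcal G$ contains an induced $\Theta_{1,b'}$. Let $A$ and $B$ be the two sides of its matching. Let $r$ and $r'$ be its other two vertices, joined to $A$ and $B$ respectively.

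Take the face of $\mathcal G$ in which $r$ is joined to all of $A$ and $r'$ to all of $B$. Project it to the pairs between $A$ and $B$. By Step 3, all degrees in the projection are below β. Lemma 3.8 gives $b'\le3\beta^6\tau$.

Thus $\mathcal H$ contains neither $K_{2,\beta^8}$ nor $\Theta_{1,\beta^8}$. By Step 4, Lemma 3.4 applies with $d=1$, because $2+R+2^{R+1}\beta^8+2t\le k$. The resulting restriction has at most $k$ vertices, so it can be placed on $V_0$. It is therefore derived from $\mathcal G$, and hence from $\mathcal F$. □

For a graph property π, put $\mathcal F_n=\mathcal F^\pi(K_n)$. We regard its members as graphs on all $n$ vertices.

**Theorem 3.10.** *Let $\oplus\in\{\sum,\max\}$. Let π be a graph property such that some fixed graph is not an induced subgraph of any member of any $\mathcal F_n$. Allow general cost coefficients and leader's weights of both signs.*

*(a) There is a constant $C$ with the following property. Whenever $n,s\ge2$ and $\log|\mathcal F_n|\ge(s\log n)^C$, satisfiability of formulas of length $s$ reduces to CDBP $(\pi,\oplus,\sum,\sum)$ on $K_n$ by a circuit of size $n^{O(1)}$.*

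*(b) Let $\varepsilon>0$. Suppose that for every large $x$ there is an $n\in[x,2x]$ with $|\mathcal F_n|\ge2^{n^\varepsilon}$. Then CDBP $(\pi,\oplus,\sum,\sum)$ is not solvable in polynomial time unless NP ⊆ P/poly.*

*If for each $n$ all members of $\mathcal F_n$ have the same number of edges, both statements hold with nonnegative leader's weights.*

*Proof.* For formulas of length $s$, Lemmas 3.1 and 3.3 need order at most $t=s^{O(1)}$. Smaller orders are obtained by deleting elements. For a suitable $C$, Theorem 3.9 provides a fan or a forest system of order $t$ that is derived from $\mathcal F_n$. It does not depend on the formula, so the advice of Lemma 2.1(a) can be built into the circuit. This proves (a) and the last sentence. Under the hypothesis of (b), every $s$ admits a suitable $n=s^{O(1)}$. □

Under a stronger assumption, listing the feasible solutions is the only way to reach quasi-polynomial complexity.

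**Corollary 3.11.** *Assume that, for some $\varepsilon>0$ and all large $s$, satisfiability of formulas of length $s$ requires circuits of size $2^{s^\varepsilon}$. In the setting of Theorem 3.10, CDBP $(\pi,\oplus,\sum,\sum)$ on complete graphs has circuits of quasi-polynomial size if and only if $|\mathcal F_n|\le2^{(\log n)^{O(1)}}$.*

*Proof.* If the bound holds, build the list of $\mathcal F_n$ into the circuit. If it fails, then for every $k$ there are infinitely many $n$ for which Theorem 3.10(a) applies with $s=\lceil(\log n)^k\rceil$. Quasi-polynomial circuits would then decide these formulas in size $2^{s^{O(1/k)}}$. For large $k$ this contradicts the assumption. □

## 4 Case study: Sparse subgraphs, factors and cuts

The hardness in Theorem 3.5 is in general only weak, because Case 1 uses Subset Sum. In Cases 2–4 all numbers are polynomially bounded. For $\oplus=\sum$, the leader's weights in these cases only serve to forbid edges. So we obtain instances of the *partial anti-inverse problem* of [5], which asks for a cheapest modification after which some optimal solution avoids a given edge set.

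Case 1 cannot occur if π bounds the maximum degree. Nor can it occur if the feasible sets are always the independent sets of a matroid. Restrictions are then matroids, and a fan of order 2 is not a matroid. This proves the following.

**Corollary 4.1.** *Let π be hereditary, with unboundedly many edges, and different from the class of all graphs. Suppose that π bounds the maximum degree, or that $\mathcal F^\pi(G)$ is always the family of independent sets of a matroid. Then CDBP $(\pi,\oplus,\sum,\sum)$ is strongly NP-hard with unit costs for $\oplus\in\{\sum,\max\}$. So is the partial anti-inverse problem under the unweighted $L_1$-norm.*

Table 1 lists some consequences. Here $k\ge1$ and $\varepsilon>0$ are fixed, and "not in P" assumes NP ⊄ P/poly.

| Feasible solutions | Reason | CDBP $(\pi,\oplus,\sum,\sum)$ |
|---|---|---|
| forests, pseudoforests, independent sets of the generic rigidity matroid in dimension $k$ | Corollary 4.1 | strongly NP-hard, unit costs |
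| subgraphs of maximum degree at most $k$ | Corollary 4.1 | strongly NP-hard, unit costs |
| subgraphs with a vertex cover of size at most $k$ | Theorem 3.5 | NP-hard, unit costs |
| $k$-factors | no induced $K_{1,k+1}$ | not in P |
| spanning Laman graphs | no $K_4$ | not in P |
| any isomorphism-invariant family of at least $2^{n^\varepsilon}$ spanning trees of $K_n$ | no $K_3$ | not in P |
| cuts of $K_n$ | no induced $K_2+K_1$ | not in P, signed leader's weights |

Table 1: Applications of the general results. The last four rows follow from Theorem 3.10 and use general cost coefficients.

## 5 Conclusion

For sum objectives, we have classified the continuous-discrete bilevel network problems of all hereditary properties of undirected graphs, including the case of unit costs. For general properties, one forbidden induced subgraph and exponentially many feasible solutions already imply hardness. The latter result uses nonuniform reductions and general cost coefficients, and it uses signed leader's weights when feasible solutions differ in size.

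The forbidden subgraph cannot simply be dropped, since the property that holds for all graphs is easy. It would be interesting to know whether every easy property with many solutions is close to a constraint on the number of edges. Other open questions are a uniform version of Theorem 3.10 and the classification for digraphs. A bottleneck leader with bottleneck modification cost must have a different classification, because spanning trees are then tractable [5, Corollary 4.1].
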